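# The Price of the Horizon in Installing Strict Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much strictness a designer with bounded rewards loses when a correlated behavior must be installed in a Markov game of horizon $H$ instead of a one-shot game. McMahan, Wu, Chen, Zhu and Xie guarantee a $1/H$ fraction of the one-shot margin. When each recommendation is revealed just before it is played, we show that the exact worst-case fraction is $H/(2H-1)$.

When players instead receive their Markov policies before play, drawn independently across stages, the loss can be exponential. For every stage target $\sigma$ with distinct conditional beliefs, the best margin under worst-case transitions is $\Theta_\sigma((1+\kappa)^{-H})$. Here $\kappa$ is the longest expected duration of a martingale that moves at every step among one player's conditional beliefs. It is zero under the Crémer–McLean condition and at least one otherwise. With discount factor $\beta$, a positive margin is available for all transitions exactly when $\beta<1/(1+\kappa)$. We also give a two-state game in which one period of notice already makes the margin exponentially small, and in which no other distribution over Markov policies produces the target behavior.

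## 1 Introduction

A designer who wants agents to follow recommendations can choose rewards that make disobedience costly. Rewards are bounded, so there is a limit to how costly it can be. This cost, the *margin*, determines how much inattention or payoff error the design tolerates.

McMahan et al. [6] showed that a joint distribution can be made a strict correlated equilibrium (CE) exactly when each player's recommendations induce distinct conditional beliefs. They extended the construction to Markov games, with a margin guarantee that shrinks by a factor of $H$. We ask what the true dependence on $H$ is.

The answer depends on when the recommendations arrive. In [6], a player learns each recommendation when she has to act on it. A mediator may instead have to release it earlier, as when a traffic coordinator loads routing policies before departure. The player then knows whether her next recommendation is a lucrative one, and she can steer toward it or away from it. Deterring this requires stronger incentives today. Stronger incentives can make today's recommendations more unequal in value, which worsens the same problem one period earlier. We identify when this feedback is unavoidable and how fast it compounds.

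**Our Contributions.** Rewards lie in $[-B,B]$, and stage targets have distinct conditional beliefs.

1. *No notice.* An explicit reward retains an $H/(2H-1)$ fraction of the smallest optimal stage margin, for both CE and coarse correlated equilibrium (CCE). Three-state games show that this fraction is optimal for every $H$ (Theorem 1).
2. *A small hard game.* In a two-state game with $5\times2$ actions, margin $B/16$ is available without notice. With one period of notice, no reward achieves more than $2B(2/3)^{H-1}$ (Theorem 2).
3. *The exact rate.* Suppose policies are drawn independently across stages and released in advance. For every stage target, the worst-case margin has order $B(1+\kappa)^{-H}$, where $\kappa$ is computed by linear programming (Theorems 3 and 4). The discounted problem has a sharp threshold at $1/(1+\kappa)$ (Theorem 5).
4. *Other mediators.* Whenever $\kappa>0$, some games retain an exponential loss under every distribution over Markov policies that produces the target (Proposition 1). The restriction to Markov policies is needed: plans that react to observed actions can deter a first deviation at constant cost (Proposition 2).

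### 1.1 Related Work

Reward design for Markov games has also been studied for unique Nash equilibria [12] and for discrete rewards [4]. Our starting point is the $1/H$ guarantee in Section 5.4 of [6]. The appendix of that paper already cancels continuation values at half scale, in the manner of potential-based shaping [9], which points to a constant factor. Theorem 1 adds the exact constant and a matching example.

The closest work on advance recommendations is by Anagnostides et al. [1], who compute normal-form correlated equilibria (NFCE) of Markov games with given rewards. They exhibit a two-stage game in which seeing a future recommendation destroys obedience. Their remedy is to select *constant-expectation* equilibria [5, 10], in which all recommendations have equal value. A designer with a prescribed target cannot make that selection. She can equalize the values while keeping strictness exactly when the beliefs are convexly independent, by the separation argument of Crémer and McLean [3]. Our main results concern the remaining targets. We know of no earlier bound on how unequal values compound over the horizon.

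Splittings of beliefs and convex potentials for belief martingales are standard tools in repeated games with incomplete information [2, 8]. The effect of recommendation timing on equilibrium is discussed in [11], and single-agent lookahead in [7].

## 2 Strict Equilibria with Notice

**Markov Games.** We are given a game without rewards $G=(\mathcal S,\mathcal A,P,H)$, a Markov target policy $\pi$, and a reward bound $B$. Each player has at least two actions. A *stage* is a pair $(h,s)$.

A player's incentive constraints involve only her own reward. We therefore fix a player $i$; the margin of the game is the minimum over players. We write $j,k\in\mathcal A_i$ for her actions and $z\in\mathcal A_{-i}$ for the actions of the others.

**Stage Gaps.** For $\sigma\in\Delta(\mathcal A)$, let $w$ be her marginal, $C$ its support, and $p_j\in\Delta(\mathcal A_{-i})$ her conditional belief given $j\in C$. We call $\sigma$ *separated* if the $p_j$ are distinct. For a utility $u$ with rows $u_k=u(k,\cdot)$, define
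$$F^u(j)=\langle p_j,u_j\rangle,\qquad g^u(j,k)=\langle p_j,u_j-u_k\rangle .$$
These are the value of recommendation $j$ and the loss from replacing it by $k$. The CE and CCE gaps are
$$\operatorname{gap}(u)=\min_{j\in C,\;k\ne j}g^u(j,k),\qquad \operatorname{gap}^{\rm CCE}(u)=\min_{k:\,w_k<1}\ \sum_{j\in C}w_j\,g^u(j,k).$$
Let $\gamma(\sigma)$ be the largest gap achievable with $\|u\|_\infty\le1$. We mean the CE gap unless stated otherwise.

Let $Q_h$ and $V_h$ be the player's usual value functions under $\pi$. We write $F_{h,s}$ and $g_{h,s}$ for the quantities above with $\sigma=\pi_h(s)$ and $u=Q_h(s,\cdot)$. Thus $V_h(s)=\sum_jw_jF_{h,s}(j)$.

**Interaction Protocol.** The *independent device* draws a joint action from $\pi_h(s)$ for every stage, independently. The player's components form a table $J=(J_{h,s})$, which is a deterministic Markov policy. With *notice* $\ell$, at time $h$ she knows the entries $J_{\le h+\ell}$ for all states and all times up to $h+\ell$. The model of [6] is $\ell=0$. *Full notice*, $\ell=\infty$, is the information structure of NFCE.

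Given $J$, her payoff from playing $k$ now and obeying afterwards is
$$U^J_h(s,k)=\sum_z p_{J_{h,s}}(z)\Big[r_h(s,k,z)+\sum_{s'}P_h(s'\mid s,k,z)\,V^J_{h+1}(s')\Big].\tag{1}$$
Here the conditional is that of $\pi_h(s)$, $V_h^J(s)=U_h^J(s,J_{h,s})$, and $V^J_{H+1}=0$.

**Definition 1 (Margin).** A reward has *margin at least $\epsilon$ with notice $\ell$* if
$$\mathbb E\big[V_h^J(s)-U_h^J(s,k)\mid J_{\le h+\ell}\big]\ge\epsilon$$
for all stages, all possible values of $J_{\le h+\ell}$, and all $k\ne J_{h,s}$. Let $\epsilon_\ell(G,\pi)\ge 0$ be the largest margin of a reward with values in $[-B,B]$.

Telescoping $V^J$ along a trajectory shows that any deviation loses at least $\epsilon$ times its expected number of disobeyed recommendations. For $\ell=0$, a margin above $\epsilon>0$ therefore gives $\epsilon$-strictness in the sense of [6].

**Observation 1.**

(a) The margin is nonincreasing in $\ell$.

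(b) The full-notice margin depends on $\pi$ only through the supports $C$ and the conditionals $p_j$.

(c) The margin with no notice is $\min_{h,s}\operatorname{gap}(Q_h(s,\cdot))$.

(d) At a stage $(h,s)$, put $\bar P_{jk}(s')=\sum_zp_j(z)P_h(s'\mid s,k,z)$. Margin at least $\epsilon$ with notice $1$ means that
$$g_{h,s}(j,k)+\sum_{s'}\big(\bar P_{jj}(s')-\bar P_{jk}(s')\big)\big(F_{h+1,s'}(b_{s'})-V_{h+1}(s')\big)\ge\epsilon\tag{2}$$
for all stages, all supported $j$, all $k\neq j$, and all choices of a supported action $b_{s'}$ at each $(h+1,s')$. The sum is absent when $h=H$.

*Proof.* Part (a) is the tower property, and (b) is read off from (1). For (c) and (d), independence gives $\mathbb E[V^J_{h+1}(s')\mid J_{\le h}]=V_{h+1}(s')$ and $\mathbb E[V^J_{h+1}(s')\mid J_{\le h+1}]=F_{h+1,s'}(J_{h+1,s'})$. ∎

For CCE, the margin with no notice is $\min_{h,s}\operatorname{gap}^{\rm CCE}(Q_h(s,\cdot))$, as in the linear program of [6].

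## 3 Installation without Notice

The reward range has two uses: creating the current gap, and canceling differences between continuation values. Those differences can be reduced by shifting all rewards at a stage by a constant, but the shift also uses up range. Spreading the shifts linearly over time turns out to be optimal.

**Theorem 1 (No notice).** The following hold for both CE and CCE.

(a) For every $G$ and $\pi$, some reward in $[-B,B]$ has margin at least
$$\frac{H}{2H-1}\,B\,\min_{h,s}\gamma(\pi_h(s)).$$

(b) For every $H$ and $m\ge3$, there is a three-state, two-player game with $m$ actions per player, and a target whose stages all have the same $\gamma>0$, such that every reward in $[-B,B]$ has margin at most
$$\frac{H}{1+2(H-1)(1-2/m)}\,B\gamma .$$

Letting $m\to\infty$ shows that the factor in (a) cannot be increased for any $H$.

*Proof.* (a) Let $u^{h,s}$ attain $\gamma(\pi_h(s))$, and let $v_{h,s}\in[-1,1]$ be its mean under $\pi_h(s)$. Put $d=B/(2H-1)$ and
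$$r_h(s,a)=d\Big[H\,u^{h,s}(a)-(h-1)v_{h,s}-(H-h)\sum_{s'}P_h(s'\mid s,a)\,v_{h+1,s'}\Big].$$
The three coefficients sum to $2H-1$, so $|r|\le B$. Backward induction gives
$$Q_h(s,a)=d\big[Hu^{h,s}(a)-(h-1)v_{h,s}\big],\qquad V_h(s)=d(H+1-h)\,v_{h,s}.$$
Both gaps are positively homogeneous and unaffected by constants. So the gap at $(h,s)$ is $dH\gamma(\pi_h(s))$.

(b) Let $\sigma^\pm$ have uniform marginals and conditionals
$$p^\pm_j(z)=\frac1m\pm\frac1m\Big(\mathbf 1[z=j]-\frac1m\Big).$$
Each is constant on the diagonal and constant off it, and gives the diagonal mass at most $2/m$.

Let $D(u)$ and $O(u)$ be the averages of $u$ on and off the diagonal. Under $\sigma^\pm$, the average of $g^u(j,k)$ over ordered pairs $j\ne k$ is $\pm(D-O)/m$. Its average over all pairs is $(m-1)/m$ times this. These averages bound the CE and CCE gaps, respectively, and both bounds are attained by $u(j,z)=\pm(2\cdot\mathbf 1[j=z]-1)$. Hence $\gamma=2/m$ for CE and $\gamma=2(m-1)/m^2$ for CCE. In both cases the gap of any $u$ is at most $\pm\gamma\,(D(u)-O(u))/2$.

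The states $+$ and $-$ are absorbing, with targets $\sigma^+$ and $\sigma^-$. State $0$ has target $\sigma^+$. It moves to $+$ after a diagonal joint action and to $-$ otherwise.

Suppose the margin is $x\gamma$ with $x\ge0$. At an absorbing state, $Q_h$ and $r_h$ differ by a constant. So $D(r_h)-O(r_h)\ge2x$ at $+$, and $O(r_h)-D(r_h)\ge2x$ at $-$. The mean reward per period is therefore at most $B-2x(1-2/m)$ at $+$, and at least $-B+2x(1-2/m)$ at $-$. The constraint at stage $(1,0)$ gives
$$2x\le 2B+V_2(+)-V_2(-)\le 2HB-4(H-1)(1-2/m)\,x .$$
Solving for $x$ proves the claim. ∎

## 4 Installation with Notice

From now on we consider CE. We begin with an example that shows the feedback in its simplest form. We then introduce the quantity that governs it and determine the exact rate.

### 4.1 A Two-State Example

A mediator could try to limit what a table reveals by correlating its entries. Call a distribution over profiles of deterministic Markov policies a *Markov device for $\pi$* if obedient play has the same law as $\pi$ from every initial state. In some games the mediator has no choice of device.

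**Lemma 1 (Forced device).** Suppose all transition probabilities are positive, and in each period at most one state has a non-pure target. Then the independent device is the only Markov device for $\pi$.

*Proof.* Fix a trajectory $s_1,a_1,\dots,s_H,a_H$. Under a Markov device, its probability is the probability that the entry at $(h,s_h)$ is $a_h$ for every $h$, multiplied by a positive product of transition probabilities. Under $\pi$, it is $\prod_h\pi_h(a_h\mid s_h)$ multiplied by the same product. So the entries along any state sequence are independent, with the target laws. Entries at pure stages are thus deterministic, and a single state sequence passes through all the other stages. ∎

**The Game.** Player 1 has actions $\{0,\dots,4\}$ and player 2 has actions $\{0,1\}$. In the *active* state the target is as follows, with columns indexed by player 1's action:
$$\sigma=\frac1{16}\begin{pmatrix}2&3&2&1&0\\0&1&2&3&2\end{pmatrix}.$$
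Thus $w=(\frac18,\frac14,\frac14,\frac14,\frac18)$ and $p_j(1)=j/4$. The game stays active with probability $7/8$ if player 1's action is odd, and with probability $1/8$ if it is even. Otherwise it becomes *idle*. The idle state has a pure target and returns to active with probability $1/2$, whatever is played.

Let $\phi$ be the deviation
$$0\mapsto1,\quad 1\mapsto2,\quad 3\mapsto2,\quad 4\mapsto3,\quad 2\mapsto 1\text{ or }3\text{ with equal probability}.$$
It never plays the recommended action. Let $L_h$ be player 1's expected loss from applying $\phi$ once, in the active state at time $h$.

**Theorem 2 (One period of notice).** In this game:

(a) The independent device is the only Markov device.

(b) With no notice, both players can be given margin $B/16$.

(c) If a reward in $[-B,B]$ gives player 1 margin at least $-\delta$ with notice $1$, where $\delta\ge0$, then
$$L_h\le 2\delta+2B(2/3)^{h-1}\quad\text{for every }h.$$
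In particular, $\epsilon_1\le2B(2/3)^{H-1}$.

*Proof.* Part (a) is Lemma 1.

For (b), the utility $1-2(z-j/4)^2$ gives player 1 gap $1/8$. The utilities $\pm(1,1,0,-1,-1)$ give player 2 gap $1$. Pure targets have $\gamma=2$. Now apply Theorem 1(a).

For (c), drop the active state from the notation. For $k=1,2,3$ we have $p_k=(p_{k-1}+p_{k+1})/2$, and so
$$g_h(k-1,k)+g_h(k+1,k)=F_h(k-1)+F_h(k+1)-2F_h(k).$$
The loss $L_h$ is the sum of these three expressions with weights $\frac18,\frac14,\frac18$. Hence
$$L_h=\tfrac18\big(F_h(0)+F_h(4)\big)-\tfrac14F_h(2)\le\tfrac14\big(\max F_h-\min F_h\big).\tag{3}$$

The deviation always changes the parity of the action, and the idle state contributes nothing to the sum in (2). So for $h<H$, (2) gives
$$g_h(j,k)\ge\begin{cases}\frac34\,(V_{h+1}-\min F_{h+1})-\delta,& j\text{ odd},\ k\text{ even},\\[2pt] \frac34\,(\max F_{h+1}-V_{h+1})-\delta,& j\text{ even},\ k\text{ odd}.\end{cases}$$
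Each case has probability $1/2$. Averaging and using (3),
$$L_h\ge\tfrac38\big(\max F_{h+1}-\min F_{h+1}\big)-\delta\ge\tfrac32L_{h+1}-\delta .$$
Equivalently, $L_{h+1}-2\delta\le\frac23(L_h-2\delta)$.

Finally, the action is odd with probability $1/2$ with or without $\phi$. So $\phi$ leaves the law of the next state unchanged, and $L_1\le2B$. This proves the bound on $L_h$. The last claim follows by taking $\delta=0$, since the margin is at most $L_H$. ∎

The bound concerns the average loss of one fixed deviation, so it is not caused by rare recommendations. It also holds as soon as obedience is a weak equilibrium. In this game, any reward that supports the target as an NFCE over Markov policies leaves player 1 almost indifferent to $\phi$ in late periods.

### 4.2 Depth

Inequality (3) says that strictness forces some recommendations to be worth more than others. We now measure this effect for an arbitrary separated target.

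A *splitting* of $k\in C$ is a distribution $\lambda$ on $C\setminus\{k\}$ with $\sum_j\lambda_jp_j=p_k$. Let $\Lambda_k$ be the compact set of splittings of $k$, and call $k$ *extreme* if $\Lambda_k$ is empty. A *splitting walk* $K_0,\dots,K_\tau$ moves from each non-extreme action according to some splitting of it, and stops at the first extreme action. The beliefs $p_{K_t}$ form a martingale that moves at every step.

**Definition 2 (Depth).** Let $T(k)$ be the supremum of $\mathbb E\tau$ over splitting walks from $k$. The *depth* of $\sigma$ is $\kappa=\max_kT(k)$.

Each step increases $\|p_{K_t}\|_2^2\le 1$ in expectation by at least $\min_{j\ne k}\|p_j-p_k\|_2^2$, so $T$ is finite. We have $T=0$ on extreme actions. Conditioning on the first step gives, for the others,
$$T(k)=1+\max_{\lambda\in\Lambda_k}\sum_j\lambda_jT(j).\tag{4}$$
The walk that always uses a maximizer in (4) has expected length $T(K_0)$, by optional stopping.

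The depth is zero exactly when the conditionals are convexly independent, which is the Crémer–McLean condition. Otherwise it is at least one.

**Example 1.** For $m$ equally spaced beliefs on a segment, indexed $0,\dots,m-1$, the depth is $\lfloor(m-1)^2/4\rfloor$. Indeed, each step lowers $j(m-1-j)$ in expectation by the variance of the step. This variance is at least one, with equality for the simple random walk.

If $\sigma$ is a mixture of two product distributions, all conditionals lie on a segment. So when such a target is separated, a player with at least three supported actions has $\kappa\ge1$. On the other hand, if $|\mathcal A_i|\le|\mathcal A_{-i}|$, generic targets have linearly independent conditionals and depth zero.

**Lemma 2 (Depth is the spread needed for a unit gap).** Let $\sigma$ be separated.

(a) For every utility $u$ and every splitting walk from a fixed action $K_0$,
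$$\mathbb E F^u(K_\tau)-F^u(K_0)=\mathbb E\sum_{t=1}^{\tau}g^u(K_t,K_{t-1}).$$

(b) Some $u$ has $\operatorname{gap}(u)\ge1$ and $F^u=-T$.

(c) $\kappa=\min\{\max F^u-\min F^u:\operatorname{gap}(u)\ge1\}$.

*Proof.* (a) For $\lambda\in\Lambda_k$, we have $\sum_j\lambda_jg^u(j,k)=\sum_j\lambda_jF^u(j)-F^u(k)$. Sum this along the walk, using $\mathbb E\tau<\infty$.

(b) For $k\in C$, consider the feasible linear program
$$\max_x\ \langle p_k,x\rangle\quad\text{subject to}\quad\langle p_j,x\rangle\le-T(j)-1\ \text{ for all }j\in C\setminus\{k\}.$$
Its dual minimizes $-\sum_j\lambda_j(T(j)+1)$ over $\lambda\ge0$ with $\sum_j\lambda_jp_j=p_k$. Such a $\lambda$ automatically sums to one, so the dual feasible set is $\Lambda_k$.

If $k$ is not extreme, the optimal value is $-T(k)$ by (4). If $k$ is extreme, the program is unbounded, and subtracting a constant from a feasible $x$ gives value exactly $0=-T(k)$. In either case, let $u_k$ be a feasible point of value $-T(k)$. For $k\notin C$, put $u_k\equiv-\kappa-1$. Then $F^u=-T$, and $g^u(j,k)\ge1$ for all $j\in C$ and $k\ne j$.

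(c) Part (a), applied to a walk of expected length $\kappa$, gives the lower bound on the spread. Part (b) attains it. ∎

Let $R(\sigma)<\infty$ be the least value of $\|u\|_\infty$ among utilities with $\operatorname{gap}(u)\ge1$ and $-\kappa\le F^u\le0$.

### 4.3 The Exact Rate

The designer can make each period's gap exceed the total spread of all later values. A gap of $c$ adds $\kappa c$ to that spread, so the gaps grow by a factor of $1+\kappa$ per period as we move backward in time.

**Theorem 3 (Guarantee).** Suppose every $\pi_h(s)$ is separated, has depth at most $\kappa$, and satisfies $R(\pi_h(s))\le R$. Then, for all transitions,
$$\epsilon_\infty(G,\pi)\ge\frac{B}{R\,(1+\kappa)^{H-1}} .$$

*Proof.* Let $\epsilon$ be the right-hand side and put $c_h=\epsilon(1+\kappa)^{H-h}$. Set $r_h(s,\cdot)=c_hu^{h,s}$, where $u^{h,s}$ attains $R(\pi_h(s))$. Then $|r|\le B$.

Given any table, the expected reward from obeying at time $t$ lies in $[-\kappa c_t,0]$. Since $\kappa\sum_{t>h}c_t=c_h-\epsilon$, every $V^J_{h+1}(s')$ lies in $[\epsilon-c_h,0]$. A deviation at time $h$ therefore loses at least $c_h$ immediately and gains at most $c_h-\epsilon$ later. ∎

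**Algorithmic Interpretation.** By Lemma 2(c), one linear program per stage computes $\kappa$, and a second computes $R$ and $u^{h,s}$. The reward is thus found in polynomial time, without knowledge of the transitions.

We next show that no design improves on this rate, for any $\sigma$. The hard game uses the state to remember the player's last action. Each step of a splitting walk then corresponds to a deviation between two different states, and the gap at that step must pay for tomorrow's spread.

**The Game $G_\sigma$.** Let $\sigma$ be separated with depth $\kappa>0$, and let $N\subset C$ be its non-extreme actions. The states are $N\cup\{\top\}$. Put $f(k)=k$ for $k\in N$, and $f(k)=\top$ otherwise. From any state, the player's action $k$ leads to state $f(k)$.

**Theorem 4 (Impossibility).**

(a) For each $\eta\in(0,1)$ there is a stationary target $\pi^\eta$, with the same support $C$ and conditionals $p_j$ as $\sigma$ at every state, such that
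$$\epsilon_1(G_\sigma,\pi^\eta)\le\frac{4B}{\kappa\,(1+\alpha+\dots+\alpha^{H-1})},\qquad\alpha=(1-\eta)(1+\kappa).$$

(b) If $\pi$ equals $\sigma$ at every stage, then
$$\epsilon_\infty(G_\sigma,\pi)\le\frac{4B}{(1+\kappa)^H-1}.$$

*Proof.* (a) Fix a splitting walk of expected length $\kappa$. Let $j^*\in N$ be its starting action and $\nu$ the law of its final action. With $\upsilon$ uniform on $C$, put
$$w^+=(1-\eta)\nu+\eta\upsilon,\qquad w^-=(1-\eta)\mathbf 1_{j^*}+\eta\upsilon .$$
The target $\pi^\eta$ draws the player's action $j$ from $w^+$ at $\top$ and from $w^-$ at the states in $N$. It then draws $z$ from $p_j$.

Take a reward with margin $\epsilon\ge0$ under notice $1$. Define
$$X_{h,s}=\langle\nu,F_{h,s}\rangle-F_{h,s}(j^*),\qquad x_h=\min_sX_{h,s},\qquad x_{H+1}=0 .$$
Note that $\langle w^+-w^-,F_{h,s}\rangle=(1-\eta)X_{h,s}$.

Let $h<H$, $k\in N$ and $j\in C\setminus\{k\}$. The states $f(k)=k$ and $f(j)$ differ. So (2) gives, for all $b,b'\in C$,
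$$g_{h,s}(j,k)\ge\epsilon+\big[F_{h+1,k}(b)-V_{h+1}(k)\big]+\big[V_{h+1}(f(j))-F_{h+1,f(j)}(b')\big].$$
Average over $b\sim w^+$ and $b'\sim w^-$. The first bracket becomes $(1-\eta)X_{h+1,k}$. The second becomes $0$ if $j\in N$, and $(1-\eta)X_{h+1,\top}$ if $j$ is extreme. Therefore
$$g_{h,s}(j,k)\ge\epsilon+(1-\eta)\,x_{h+1}\big(1+\mathbf 1[j\text{ is extreme}]\big).$$
This also holds for $h=H$.

Sum this inequality along the walk, using Lemma 2(a). The walk takes $\kappa$ steps in expectation, and exactly one of them lands on an extreme action. Hence
$$x_h\ge\kappa\epsilon+(1-\eta)(\kappa+1)\,x_{h+1}=\kappa\epsilon+\alpha x_{h+1}.\tag{5}$$

It remains to bound $x_1$. Extreme actions lead to $\top$, and $j^*$ leads to state $j^*$. So $X_{1,s}\le2B+V_2(\top)-V_2(j^*)$. For an extreme action $k$, Observation 1(a) and (c) give
$$0\le g_{1,s}(j^*,k)\le2B+V_2(j^*)-V_2(\top).$$
Thus $x_1\le4B$. Iterating (5) proves (a).

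(b) By Observation 1(b) and (a),
$$\epsilon_\infty(G_\sigma,\pi)=\epsilon_\infty(G_\sigma,\pi^\eta)\le\epsilon_1(G_\sigma,\pi^\eta)$$
for every $\eta$. Let $\eta\to0$. ∎

**Corollary 1 (Exact rate).** Let $\sigma$ be separated for every player, and let $\kappa$ be the largest of the players' depths. Suppose the target is $\sigma$ at every stage, and the independent device is used with full notice. The best margin of the game, in the worst case over state spaces and transitions, is
$$\Theta_\sigma\big(B(1+\kappa)^{-H}\big).$$
In particular, it is bounded away from zero as $H$ grows if every player's beliefs are convexly independent. Otherwise it is $O(B\,2^{-H})$.

*Proof.* Apply Theorem 3 to every player. If $\kappa>0$, apply Theorem 4(b) to a player of largest depth. If $\kappa=0$, the last period bounds the margin by $2B$. ∎

### 4.4 Discounting

With an infinite horizon, the growth of the gaps must be offset by discounting. Multiply the continuation term in (1) by $\beta\in(0,1)$. Allow time-dependent rewards in $[-B,B]$, and require a common positive margin at all stages and for all tables.

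**Theorem 5 (Discounted installability).** Let the target be a separated $\sigma$ of depth $\kappa$ at every stage. A positive full-notice margin is achievable for all state spaces and transitions if and only if $\beta<1/(1+\kappa)$.

*Proof.* $[\Leftarrow]$ Let $u$ attain $R(\sigma)$, and use the reward $cu$ at every stage, with $c=B/R(\sigma)$. All values $V^J$ lie in $[-c\kappa/(1-\beta),0]$. So the margin is at least $c\,\big(1-\beta\kappa/(1-\beta)\big)$, which is positive.

$[\Rightarrow]$ Suppose $\beta(1+\kappa)\ge1$, so that $\kappa>0$. Let a reward have full-notice margin $\epsilon\ge0$ in $G_\sigma$. Averaging over tables shows that it has margin at least $\epsilon$ with notice $1$ for every $\pi^\eta$.

The proof of Theorem 4(a) applies with each continuation term multiplied by $\beta$. It gives $x_h\ge\kappa\epsilon+\beta\alpha x_{h+1}$ and $x_1\le4B$. Also $x_h\ge0$, by Lemma 2(a). Hence $\kappa\epsilon\sum_{t<n}(\beta\alpha)^t\le4B$ for every $n$ and $\eta$. Letting $\eta\to0$ gives $\kappa\epsilon n\le4B$ for every $n$, so $\epsilon=0$. ∎

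## 5 Other Devices

Theorem 4 concerns the independent device. In $G_\sigma$, a mediator could do better by reusing one draw across states. Theorem 2 rules out such remedies for one target. By staggering the random stages in time, we can rule them out for every target of positive depth, at the cost of a smaller base.

**Proposition 1 (All Markov devices).** Let $\sigma$ be separated with depth $\kappa>0$, and let $y=|N|+1$. For every multiple $H$ of $y$, there are a game with $2y$ states and a target whose stage distributions are all $\sigma$ or pure, with the following properties. The independent device is the only Markov device, and
$$\epsilon_\infty\le\frac{5yB}{(1+\kappa)^{H/y}-1}.$$

If plans may react to the other players' actions, the mediator has a further tool: it can omit a player's instructions at the histories that follow her own disobedience. This is the idea of reduced strategies, as in [11].

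**Proposition 2 (History-dependent plans).** Suppose joint actions are publicly observed. For every $G$ and $\pi$, there are rewards in $[-B,B]$ and a device that releases history-dependent plans before play, such that obedient play has law $\pi$ and the following holds. Given her plan and any history reached by obedient play, a player who disobeys loses at least $\frac B2\min_{h,s}\gamma(\pi_h(s))$ in expectation, whatever she does afterwards.

These plans can have exponential size. They also recommend nothing to a player after she deviates, so the guarantee is not Markov-perfect. Both proofs are in the appendix.

## 6 Conclusion

Without notice, the horizon costs at most a factor of $2-1/H$, and this is exact. With independently drawn Markov policies released in advance, the worst-case margin decays as $(1+\kappa)^{-H}$. So distinct beliefs suffice for a positive margin at every finite horizon, but a margin that survives long horizons under all transitions requires convex independence.

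When the mediator may choose any Markov device, we have shown that exponential decay persists in the worst case for every stage target of positive depth. We have not determined its exact base in that setting.

## References

[1] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B. H. Zhang. Normal-form correlation in Markov games. arXiv:2610.03621, 2026.

[2] R. J. Aumann and M. Maschler, with R. Stearns. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[3] J. Crémer and R. P. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 56(6), 1988.

[4] B. Han, Y. Wu, S. Cheng, and X. Zhu. The game changer problem: Controlling equilibria with discrete rewards. arXiv:2606.29012, 2026.

[5] Y. Heller. Sequential correlated equilibria in stopping games. *Operations Research*, 60(1), 2012.

[6] J. McMahan, Y. Wu, Y. Chen, X. Zhu, and Q. Xie. Optimally installing strict equilibria. arXiv preprint, March 2025.

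[7] N. Merlis, D. Baudry, and V. Perchet. The value of reward lookahead in reinforcement learning. In *NeurIPS*, 2024.

[8] A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. arXiv:1208.3164, 2012.

[9] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

[10] S. Sorin. Distribution equilibrium I: Definition and equivalence. Working paper, 1998.

[11] B. von Stengel and F. Forges. Extensive-form correlated equilibrium: Definition and computational complexity. *Mathematics of Operations Research*, 33(4), 2008.

[12] Y. Wu, J. McMahan, Y. Chen, Y. Chen, X. Zhu, and Q. Xie. Minimally modifying a Markov game to achieve any Nash equilibrium and value. arXiv:2311.00582, 2023.

## A Proof of Proposition 1

Label the states of $G_\sigma$ by $1,\dots,y$. The new game has states $(s,\text{wait})$ and $(s,\text{done})$, and is played in $H/y$ rounds of $y$ periods each.

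In the $s$-th period of a round, the state $(s,\text{wait})$ has target $\sigma$, and the player's action $k$ moves it to $(f(k),\text{done})$. All other stages have pure targets and leave the state unchanged. At the end of each round, the flag is reset to wait.

Given a reward $r$, let $\tilde r_h(s,k,z)$ be the total reward in round $h$ when the round starts at $(s,\text{wait})$, the pair $(k,z)$ is played at the $\sigma$-stage, and the targets are followed elsewhere. Then $|\tilde r|\le yB$. The full-notice constraints for $r$ at the $\sigma$-stages are exactly the constraints for $\tilde r$ in $G_\sigma$ with horizon $H/y$. By Theorem 4(b),
$$\epsilon_\infty\le \frac{4yB}{(1+\kappa)^{H/y}-1}.$$

For fixed $\pi$ and $H$, the margin is the minimum of a fixed finite family of polynomials in $(r,P)$. Its maximum over the compact set of rewards is therefore continuous in $P$. Mix every transition with the uniform distribution on states, using a positive weight small enough that the bound holds with $5$ in place of $4$. All transition probabilities are now positive, and each period has one non-pure stage. Lemma 1 shows that the device is unique. ∎

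## B Proof of Proposition 2

For every history ending at a stage $(h,s)$, draw a joint action from $\pi_h(s)$, independently. Tell each player her component at exactly those histories along which all her earlier actions agree with her components of the corresponding draws. A player who obeys always has an instruction, and obedient play has law $\pi$.

Fix a player. At a stage, let $\bar p=\sum_jw_jp_j$. Let $u$ attain $\gamma(\pi_h(s))\ge 0$, and let $k^*$ maximize $\langle\bar p,u_k\rangle$. Set
$$r_h(s,k,z)=\tfrac B2\big(u(k,z)-u(k^*,z)\big)\in[-B,B].$$

Whether a draw is disclosed to the player depends only on the draws at its proper prefixes. Hence, conditional on her plan, the draws remain independent. The others' actions have law $p_j$ at a history where she is told $j$, and law $\bar p$ at a history where she is told nothing. Observed play reveals only draws at earlier histories.

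If she keeps obeying, each later period yields an expected reward of the form $\frac B2g^u(j,k^*)\ge0$. After she disobeys, each later period yields at most $\frac B2\max_k\langle\bar p,u_k-u_{k^*}\rangle=0$. The disobedient action itself loses at least $\frac B2\gamma(\pi_h(s))$. Adding these three bounds proves the claim. ∎
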